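# Dimension-Free Minimax Estimation of Optimal Transport Maps between Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport maps are widely used to relate two distributions that are known only through samples. Their estimation suffers from the curse of dimensionality, and the usual nonparametric remedy is to assume that the map has a special form. Here we make assumptions only on the two distributions. They are smooth, strongly log-concave Markov random fields on a known graph of polynomial growth, with $\beta$-smooth interactions among at most $k$ variables. Each coordinate of the Brenier map then depends, in general, on all $D$ variables. We prove that the minimax squared error in the worst coordinate is nevertheless $n^{-2(\beta+1)/(2\beta+k)}$, up to powers of $\log n$, for all $\beta\ge2$ and $k\ge2$. This is the rate of a $k$-dimensional problem, and no constant depends on $D$. For pairwise models, such as nearest-neighbor fields on a grid, the rate is parametric up to logarithms. The proof combines a spatially weighted stability inequality for Brenier maps with a multiscale estimator of marginals in Wasserstein distance.

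## 1 Introduction

Optimal transport maps are used in generative modeling, domain adaptation and the analysis of cell populations. In these applications one observes $n$ independent samples from each of two distributions $\mu,\nu$ on $\mathbb R^D$. The goal is to estimate the Brenier map $T$, which pushes $\mu$ to $\nu$ at the least quadratic cost.

This task is hard in high dimension. For $(\beta+1)$-smooth maps, the minimax squared error is $n^{-2(\beta+1)/(2\beta+D)}$ up to logarithms [14]. For smooth, strongly log-concave distributions with $D>4$, the best rate we know is $n^{-6/(D+4)}$ [27, Theorem B.1]. Faster rates are available in parametric models, or when the map belongs to a small function class [3, 10]. But the map solves a nonlinear equation, so assumptions on its form are difficult to justify.

Conditional independence, on the other hand, is often known in advance for spatial and temporal data. It is therefore natural to ask:

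> Does graphical structure of the two distributions remove the curse of dimensionality for their Brenier map, and what is the minimax rate?

The difficulty is that $T$ does not inherit the graph. For Gaussians with sparse precision matrices, $T$ is given by a matrix square root, which is typically dense.

We answer the question for strongly log-concave models on graphs of polynomial growth. If the interactions are $\beta$-smooth and involve at most $k$ variables, there is an estimator with

$$
\max_{1\le i\le D}\ \mathbb E\|\widehat T_i-T_i\|_{L^2(\mu)}^2\le C(\log n)^C\,n^{-\frac{2(\beta+1)}{2\beta+k}},
$$

where $C$ does not depend on $D$. The exponent is optimal. The interactions need not be weak, and $D$ may be arbitrarily large compared with $n$.

Section 2 describes the model and reduces each coordinate of $T$ to a transport problem between marginals. Section 3 constructs the estimator and states the upper and lower bounds. Proofs are collected in the appendices.

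### 1.1 Related work

#### 1.1.1 Estimation of transport maps

Hütter and Rigollet [14] found the minimax rate for smooth maps, and our lower bound follows their method. Manole et al. [18] showed that plug-in maps inherit the Wasserstein error of density estimators, whose optimal rates were studied in [19]. Divol, Niles-Weed and Pooladian [10] treat structured classes of potentials, including spiked and Barron classes. Ponnoprat and Imaizumi [21] treat infinite-dimensional maps under anisotropic smoothness. Both works place their structural assumptions on the map. See [3] for a survey.

#### 1.1.2 Graphical structure and localization

For density estimation in total variation, the clique size can replace the ambient dimension in the exponent [16, 23]. That loss does not give the extra derivative gained by transport maps, and it does not control single coordinates uniformly in $D$. Markov properties determine the sparsity of triangular maps [22], which are generally not optimal. Khoo and Tang [15] use marginal relaxations of optimal transport, with guarantees for sparse Gaussian models.

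Decay of correlations in strongly log-concave fields goes back to Helffer and Sjöstrand [13]. Our growth condition is that of Cui, Liu and Tong [9], who prove dimension-free bounds for marginals. Gottwald et al. [12] replace each coordinate of a diffusion score by the score of a marginal on a ball, and Corollary 2.5 makes the same reduction for Brenier maps. If that marginal is then treated as an unstructured density, the resulting bound decays more slowly than every power of $n$. Section 3 removes this loss.

### 1.2 Notation

- **Graphs.** $\mathsf G$ is a graph on $\{1,\dots,D\}$ with path distance $d$. Write $B(i,r)$ for the closed ball and $N_v=B(v,1)$.
- **Probability.** We identify a distribution with its density. For a vertex set $U$, write $x_U$ for the subvector and $p_U$ for the marginal. The quadratic Wasserstein distance is $\mathsf W_2$, and $|\cdot|$ is the Euclidean norm.
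- **Constants.** The letters $C,c>0$ denote constants that depend only on the parameters $k,\beta,m,M,L,S,\gamma$ introduced below. We write $X\lesssim Y$ for $X\le C(\log n)^CY$.

## 2 Optimal transport and graphical models

### 2.1 Brenier maps

Fix $0<m\le M$ and put $\kappa=M/m$. Call a density $e^{-W}$ *regular* if $W\in C^2$ and $mI\preceq\nabla^2W\preceq MI$.

Let $\mu=e^{-V}$ and $\nu=e^{-W}$ be regular. Their Brenier map $T=\nabla\varphi$ is the unique gradient of a convex function that pushes $\mu$ to $\nu$ [24]. By Caffarelli's theorem [6], $T$ is a bi-Lipschitz bijection with

$$
\kappa^{-1/2}I\preceq\nabla T\preceq\kappa^{1/2}I\quad\text{a.e.}\tag{2.1}
$$

The following consequence is a form of the stability bound in [18].

**Proposition 2.1.** *If $\mu,\nu,\mu',\nu'$ are regular, their Brenier maps $T:\mu\to\nu$ and $T':\mu'\to\nu'$ satisfy*

$$
\|T-T'\|_{L^2(\mu)}\le\kappa\,\mathsf W_2(\mu,\mu')+\sqrt\kappa\,\mathsf W_2(\nu,\nu').
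$$

A proof is included in Appendix B.1.

### 2.2 Graphical models

Throughout, $\mathsf G$ is known and satisfies

$$
|B(i,r)|\le S(1+r)^\gamma\quad\text{for all }i,r.\tag{2.2}
$$

Fix an integer $k\ge2$ and a real number $\beta\ge2$. Let $\mathcal K$ be the family of nonempty cliques with at most $k$ vertices.

**Definition 2.2.** The class $\mathcal P$ consists of the regular densities $e^{-W}$ on $\mathbb R^D$ such that:

1. $W(x)=\sum_{K\in\mathcal K}W_K(x_K)$.
2. The partial derivatives of each $W_K$ of orders $2,\dots,\lfloor\beta\rfloor$ are continuous and bounded by $L$. For noninteger $\beta$, those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$.
3. Every coordinate has mean in $[-L,L]$.

More generally, call a density $e^{-W}$ indexed by some subset of the vertices *Markov* if $\partial_u\partial_vW=0$ whenever $d(u,v)>1$.

### 2.3 Reduction to marginals

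For a positive definite matrix $P$, call a vector field $F$ *$P$-monotone* if

$$
\langle P(x-x'),F(x)-F(x')\rangle\ge0\quad\text{for all }x,x'.
$$

**Proposition 2.3.** *Let $\mu=e^{-V}$ and $\nu=e^{-W}$ be regular. If $\nabla V$ and $\nabla W$ are $P$-monotone, then so is $T$.*

The proof, in Appendix B.2, uses the entropic approach to Caffarelli's theorem from [7, 11].

We apply the proposition with exponential weights, as in the Combes–Thomas method [8]. Define $\theta>0$ by $2^\gamma SM(\cosh(\theta/2)-1)=m/2$, and set

$$
|w|_i^2=\sum_v e^{-\theta d(i,v)/2}w_v^2 .
$$

**Theorem 2.4.** *Let $\mu=e^{-V}$ and $\nu=e^{-W}$ be regular and Markov. Then*

$$
|\partial_vT_u|\le2\sqrt\kappa\,e^{-\theta d(u,v)/2}\quad\text{a.e.}\tag{2.3}
$$

*Let $\mu'=e^{-V'}$ and $\nu'=e^{-W'}$ be any regular densities, with Brenier map $T'$. For every vertex $i$,*

$$
\int|T-T'|_i^2\,d\mu'\le C\int|\nabla V-\nabla V'|_i^2\,d\mu'+C\int|\nabla W-\nabla W'|_i^2\,d\nu'.\tag{2.4}
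$$

The proof is in Appendix B.3. The primed densities need not be Markov, so we may compare $T$ with a map between marginals.

**Corollary 2.5.** *Let $\mu,\nu\in\mathcal P$ and $B=B(i,\rho)$. If $T^B$ is the Brenier map from $\mu_B$ to $\nu_B$, then*

$$
\|T_i-T_i^B\|_{L^2(\mu)}\le Ce^{-\theta\rho/8}.
$$

The proof is in Appendix B.4.

## 3 Estimation of the Brenier map

Fix a vertex $i$. We may assume that $n$ exceeds a large constant and that $2n$ samples are available from each distribution. Set

$$
\delta=n^{-1/(2\beta+k)},\qquad \varepsilon=\delta^{\beta+1},\qquad a=2+k/\beta,\qquad \rho=\lceil8\theta^{-1}\log n\rceil,\qquad R=\lceil\log n\rceil .
$$

Since $k\ge2$, we have $\varepsilon\ge n^{-1/2}$. We use three balls and one sphere:

$$
B_1=B(i,\rho),\quad B_2=B(i,2\rho),\quad B_3=B(i,3\rho-1),\quad \Gamma=\{v:d(i,v)=2\rho\}.
$$

By Proposition 2.1 and Corollary 2.5, it suffices to estimate $p_{B_1}$ to Wasserstein accuracy $\lesssim\varepsilon$ from samples of $p\in\mathcal P$. The balls have cardinality $\lesssim1$. We can thus afford factors polynomial in their dimension, but not exponential ones.

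### 3.1 The estimator

#### 3.1.1 A pilot estimate

Let $\ell=(\log n)^{-2}$. For each $v\in B_3$, consider the cubes $Q\subset\mathbb R^{N_v}$ that have side $2\ell$, have corners in $\ell\mathbb Z^{N_v}$, and meet $[-R,R]^{N_v}$. Each cube carries its vertex $v$ as a label. The total number of cubes is $\lesssim1$.

For $q\in\mathcal P$, let $\psi_Q[q]$ be $-\log q$ minus its Lebesgue average in $x_v$ over the corresponding side of $Q$. Only cliques containing $v$ contribute, so this is a function on $Q$. Let $n_Q$ be the number of the first $n$ samples whose $N_v$-coordinates lie in $Q$.

**Lemma 3.1.** *There are estimators $\widehat\psi_Q$, based on the first $n$ samples, such that with probability at least $1-n^{-2}$, every cube satisfies*

$$
\|\widehat\psi_Q-\psi_Q[p]\|_\infty\le e_Q:=C_1\Big(\frac{\log^2n}{n_Q+1}\Big)^{1/a},\qquad n\,p_{N_v}(Q)\le C(n_Q+\log n).
$$

The construction, in Appendix C.1, combines interaction screening [25] with marginal integration [17]. Define the confidence set

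$$
\mathcal Q=\{q\in\mathcal P:\ \|\widehat\psi_Q-\psi_Q[q]\|_\infty\le e_Q\text{ for all }Q\},
$$

and choose a pilot $q\in\mathcal Q$.

#### 3.1.2 Multiscale tests

Let $\Omega=[-R,R)^{B_2}$, with inner product and norm

$$
\langle f,g\rangle_q=\int_\Omega fg\,q_{B_2},\qquad \|f\|_q^2=\langle f,f\rangle_q .
$$

Let $\mathsf E_\Gamma$ be the orthogonal projection onto functions of $x_\Gamma$. Marginalization creates an interaction among all the variables in $\Gamma$, and this projection lets us avoid estimating it.

Put $J=\lceil\log_2(1/\delta)\rceil$. For $0\le j\le J$, let $\mathcal A_j$ be the space of sums $\sum_{K\subset B_2}f_K(x_K)$ on $\Omega$, where $K\in\mathcal K$ and each $f_K$ is constant on dyadic cubes of side $2^{-j}$. Then $\dim\mathcal A_j\lesssim2^{jk}$. Define

$$
\mathcal H_j=(I-\mathsf E_\Gamma)\mathcal A_j,\qquad \mathcal S_j=\big\{\{x\in\Omega:H(x)>t\}:H\in\mathcal H_j,\ t>0\big\}.
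$$

Let $\mathbb P_n$ be the empirical law on $B_2$ of the remaining $n$ samples. In the spirit of Yatracos [26], choose $\widehat p\in\mathcal Q$ such that

$$
\Big|\sqrt{\widehat p_{B_2}(U)}-\sqrt{\mathbb P_n(U)}\Big|\le\tau_j:=C_2\sqrt{\frac{(1+\dim\mathcal A_j)\log n}{n}}\tag{3.1}
$$

for all $j\le J$ and $U\in\mathcal S_j$. If either selection is impossible, return a fixed member of $\mathcal P$.

All selections can be made measurable by doubling the tolerances and searching fixed countable dense subsets. This changes only the constants.

#### 3.1.3 The transport map

Apply this procedure to both samples to obtain $\widehat\mu$ and $\widehat\nu$. Let $\widehat T_i$ be the $i$th coordinate of the Brenier map from $\widehat\mu_{B_1}$ to $\widehat\nu_{B_1}$. It uses only the coordinates of the data within distance $3\rho$ of $i$.

### 3.2 Error analysis

The pilot must be accurate enough for second-order terms to be negligible. We measure its accuracy by

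$$
\mathsf D_b(p,q)=\int\Big|\frac{p-q}{p+q}\Big|^b(p+q).
$$

**Proposition 3.2.** *On the event of Lemma 3.1, every $q\in\mathcal Q$ satisfies $\mathsf D_a(p_{B_2},q_{B_2})\lesssim1/n$. Consequently,*

$$
\mathsf D_2(p_{B_2},q_{B_2})\lesssim\delta^{2\beta},\qquad \mathsf D_4(p_{B_2},q_{B_2})\lesssim\varepsilon^2.\tag{3.2}
$$

The proof is in Appendix C.2. The tests (3.1) then gain a further factor $\delta$ in Wasserstein distance.

**Theorem 3.3.** *For every $p\in\mathcal P$, we have $\mathbb E\,\mathsf W_2^2(\widehat p_{B_1},p_{B_1})\lesssim\varepsilon^2$.*

The proof is in Appendix C.3.

### 3.3 The minimax rate

**Theorem 3.4.** *For every $D$, every graph satisfying (2.2), and every $n\ge2$, there is an estimator based on $n$ samples from each distribution such that*

$$
\sup_{\mu,\nu\in\mathcal P}\max_i\mathbb E\|\widehat T_i-T_i\|_{L^2(\mu)}^2\le C(\log n)^C\,n^{-\frac{2(\beta+1)}{2\beta+k}}.\tag{3.3}
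$$

*Conversely, suppose that $m<1<M$, that $L\ge1$, and that $\mathsf G$ contains $D'\ge1$ disjoint cliques of size $k$. Then every estimator satisfies*

$$
\sup_{\nu\in\mathcal P}\max_i\mathbb E\|\widehat T_i-T_i\|_{L^2(\mu)}^2\ge c\,n^{-\frac{2(\beta+1)}{2\beta+k}},\qquad
\sup_{\nu\in\mathcal P}\mathbb E\|\widehat T-T\|_{L^2(\mu)}^2\ge cD'n^{-\frac{2(\beta+1)}{2\beta+k}},
$$

*even when $\mu$ is known to be standard Gaussian.*

The proof is in Appendix C.4.

**Remark 3.5.**

1. When $D'$ is proportional to $D$, summing (3.3) shows that the minimax total error is $Dn^{-2(\beta+1)/(2\beta+k)}$, up to powers of $\log n$.
2. On a triangle-free graph, such as a grid, every regular Markov density with bounded means belongs to $\mathcal P$ with $k=\beta=2$ and a suitable $L$. Indeed, the edge terms $W(x_u,x_v,0)-W(x_u,0)-W(x_v,0)+W(0)$ have second derivatives bounded by $2M$. Each coordinate of $T$ can then be estimated with squared error $C(\log n)^C/n$, with no further smoothness assumption.
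3. For the complete graph with $k=D$ and $\beta=2$, the exponent is $6/(D+4)$, in agreement with [27].

## 4 Conclusions

For strongly log-concave graphical models on graphs of polynomial growth, the interaction order determines the minimax exponent for the Brenier map. The guarantee holds in every coordinate and is uniform in the ambient dimension, although the map is not sparse.

Three limitations remain. The estimator searches over nonparametric classes, and we do not claim that it is computationally efficient. The graph is assumed to be known. Finally, the upper and lower bounds differ by a power of $\log n$.

## Appendix A. Standard facts

**(F1)** Marginals and conditionals of regular densities are regular [5]. If $\lambda I\preceq\nabla^2U\preceq\lambda'I$ with $\lambda>0$, the covariance of the density proportional to $e^{-U}$ lies between $I/\lambda'$ and $I/\lambda$. These are the Cramér–Rao and Brascamp–Lieb inequalities [5, 7].

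**(F2)** Under a regular density $p$, every $1$-Lipschitz function is sub-Gaussian with variance proxy $1/m$. Moreover,

$$
\mathrm{TV}(p',p)^2\le\frac1{4m}\int|\nabla\log(p'/p)|^2p',\qquad \|f-\mathbb E_pf\|_{L^b(p)}\le C_b\,m^{-1/2}\|\nabla f\|_{L^b(p)}\quad(b\ge2).
$$

The first bound combines the logarithmic Sobolev and Pinsker inequalities [2]. The second is Pisier's Gaussian inequality [20], transferred by Caffarelli's theorem.

**(F3)** For a class of sets of VC dimension at most $V\ge1$, with probability at least $1-n^{-3}$,

$$
\sup_U\big|\sqrt{\mathbb P_n(U)}-\sqrt{p(U)}\big|\le C_2\sqrt{V\log n/n},
$$

where $C_2$ is universal. This follows from the two relative Vapnik–Chervonenkis inequalities; see [4].

**(F4)** For $p=e^{-W}\in\mathcal P$ and any vertex set $U$,

$$
|\partial_vW(x)|\le C(1+|x_{N_v}|),\quad |\nabla\log p_U(x)|\le C(\sqrt{|U|}+|x|),\quad |\log p_U(x)|\le C(|U|+|x|^2).
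$$

The first two bounds hold because scores are $M$-Lipschitz and have mean zero. For the third, use also that the maximum of $p_U$ lies between $(m/2\pi)^{|U|/2}$ and $(M/2\pi)^{|U|/2}$.

By (F2), the probability that some coordinate in $B(i,3\rho)$ leaves $(-R,R)$ decays faster than every power of $n$, uniformly over $\mathcal P$.

## Appendix B. Proofs in Section 2

### B.1 Proof of Proposition 2.1

Suppose first that $\mu'=\mu$. By (2.1), the Fenchel gap $G(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle$ satisfies

$$
\frac{|y-T(x)|^2}{2\sqrt\kappa}\le G(x,y)\le\frac{\sqrt\kappa}2|y-T(x)|^2 .
$$

Let $(Y,Y')$ be an optimal coupling of $\nu$ and $\nu'$, and let $X=T^{-1}(Y)$. Optimality of $T'$ gives $\mathbb EG(X,T'(X))\le\mathbb EG(X,Y')$. Hence $\|T-T'\|_{L^2(\mu)}^2\le\kappa\mathsf W_2^2(\nu,\nu')$.

If instead $\nu'=\nu$, apply this bound to the inverse maps. Since $T'$ is $\sqrt\kappa$-Lipschitz,

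$$
\|T-T'\|_{L^2(\mu)}\le\sqrt\kappa\,\|T^{-1}-T'^{-1}\|_{L^2(\nu)}\le\kappa\mathsf W_2(\mu,\mu').
$$

The triangle inequality gives the general case. ∎

### B.2 Proof of Proposition 2.3

Fix $t>0$. For a convex $\psi$ with bounded Hessian, define

$$
(\mathsf S_\nu\psi)(x)=t\log\int e^{(\langle x,y\rangle-\psi(y))/t}\,d\nu(y).
$$

Define $\mathsf S_\mu$ in the same way. Let $\pi_x\propto e^{-U_x}$, where $U_x(y)=W(y)+(\psi(y)-\langle x,y\rangle)/t$. The gradient of $\mathsf S_\nu\psi$ at $x$ is the mean of $\pi_x$, and its Hessian is $t^{-1}\mathrm{Cov}(\pi_x)$.

**Step 1: the transforms preserve $P$-monotonicity.** Suppose that $\nabla\psi$ is $P$-monotone. Drive the Langevin diffusions of $\pi_x$ and $\pi_{x'}$ by the same Brownian motion. Both drifts are Lipschitz and strictly contractive, so the pair has a stationary law $(Y,Y')$ with marginals $\pi_x,\pi_{x'}$.

The noise cancels in the difference. Differentiating the constant quantity $\mathbb E\langle P(Y-Y'),Y-Y'\rangle$ in time gives

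$$
0=\mathbb E\langle P(Y-Y'),\nabla U_x(Y)-\nabla U_{x'}(Y')\rangle\ge-t^{-1}\langle P\,\mathbb E(Y-Y'),x-x'\rangle .
$$

Thus $\nabla\mathsf S_\nu\psi$ is $P$-monotone. The same argument applies to $\mathsf S_\mu$.

**Step 2: Hessian bounds.** Let $\lambda>0$ solve $tm\lambda+\lambda^2/\kappa=1$, so that $\lambda\le\sqrt\kappa$. Consider the Sinkhorn iterates

$$
\psi_0(y)=\frac{\lambda|y|^2}{2\kappa},\qquad\varphi_j=\mathsf S_\nu\psi_j,\qquad\psi_{j+1}=\mathsf S_\mu\varphi_j .
$$

We have $(tm+\lambda/\kappa)^{-1}=\lambda$ and $(tM+\lambda)^{-1}=\lambda/\kappa$. By (F1) and induction,

$$
0\preceq\nabla^2\varphi_j\preceq\lambda I,\qquad(\lambda/\kappa)I\preceq\nabla^2\psi_j\preceq(tm)^{-1}I.
$$

By Step 1, all these functions have $P$-monotone gradients.

**Step 3: the limit.** The measure $e^{(\langle x,y\rangle-\varphi_j(x)-\psi_j(y))/t}\mu\otimes\nu$ has first marginal $\mu$ and second marginal $\nu_j=e^{(\psi_{j+1}-\psi_j)/t}\nu$. Therefore

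$$
\int(\psi_j-\psi_{j+1})\,d\nu=t\,\mathrm{KL}(\nu\|\nu_j).
$$

Likewise, $\int(\varphi_j-\varphi_{j+1})\,d\mu\ge0$. By Jensen's inequality, $\int\varphi_j\,d\mu+\int\psi_j\,d\nu$ is at least the inner product of the means of $\mu$ and $\nu$. Summing over $j$ shows that $\mathrm{KL}(\nu\|\nu_j)\to0$.

Choose $j=j(t)$ with $\mathrm{TV}(\nu_j,\nu)\le t$. Under the above coupling, $\mathbb E|Y-\nabla\varphi_j(X)|^2\le t\sqrt\kappa D$. Hence the pushforward of $\mu$ by $\nabla\varphi_{j(t)}$ tends weakly to $\nu$ as $t\to0$.

These maps are $\sqrt\kappa$-Lipschitz, and tightness bounds their values at the origin. A subsequence therefore converges locally uniformly. The limit is a $P$-monotone gradient of a convex function that pushes $\mu$ to $\nu$. By uniqueness, it equals $T$. ∎

### B.3 Proof of Theorem 2.4

**Step 1: weights.** Let $P$ be positive and diagonal, with $|\log(P_u/P_v)|\le\theta$ on edges. For $H=\nabla^2W$, the symmetric part of $P^{1/2}HP^{-1/2}$ has entries

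$$
H_{uv}\cosh\big(\tfrac12\log(P_u/P_v)\big).
$$

Degrees are at most $2^\gamma S$, so by the choice of $\theta$ this matrix is within $m/2$ of $H$ in operator norm. Consequently,

$$
\langle P(y-y'),\nabla W(y)-\nabla W(y')\rangle\ge\tfrac m2\langle P(y-y'),y-y'\rangle.\tag{B.1}
$$

The same holds for $V$. Write $A=\nabla T$. Proposition 2.3 gives, almost everywhere,

$$
PA+AP\succeq0,\qquad PA^{-1}+A^{-1}P=A^{-1}(PA+AP)A^{-1}\succeq0.\tag{B.2}
$$

Take $P_v=e^{-\theta d(u,v)}$, with the value $1$ on other connected components; a constant factor on those components may then be sent to zero. The principal minor on $\{u,v\}$ gives

$$
(P_u+P_v)^2A_{uv}^2\le4P_uP_vA_{uu}A_{vv}.
$$

Together with (2.1), this proves (2.3), and the same bound for $A^{-1}$.

From now on take $P_v=e^{-\theta d(i,v)/2}$. If $\mathsf G$ is disconnected, (B.1) and (B.2) hold for this semidefinite $P$ by a limit. On the component of $i$, the entries of $P^{1/2}A^{-1}P^{-1/2}$ are bounded by $2\sqrt\kappa e^{-\theta d(u,v)/4}$. By (2.2) and Schur's test,

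$$
|A^{-1}\xi|_i\le C|\xi|_i.\tag{B.3}
$$

**Step 2: integration by parts.** For a compactly supported Lipschitz field $\xi$, integrating $\xi\circ T^{-1}$ by parts against $\nu$ gives

$$
\int\langle\nabla W(T),\xi\rangle\,d\mu=\int\operatorname{tr}(\nabla\xi\,A^{-1})\,d\mu.
$$

Put $w=P(T-T')$ and $A'=\nabla T'$. Use this identity with $\xi=we^{V-V'}$, and its primed version with $\xi=w$. Cutoffs can be removed because $w$ and the scores grow at most linearly, while $\mu'$ has Gaussian tails. Subtracting the two identities yields

$$
\int\langle\nabla W(T)-\nabla W'(T'),w\rangle\,d\mu'
=\int\Big\{\operatorname{tr}\big[P(A-A')(A^{-1}-A'^{-1})\big]+\langle A^{-1}\nabla(V-V'),w\rangle\Big\}d\mu'.\tag{B.4}
$$

**Step 3: the trace is nonpositive.** Let $E=A-A'$. Since $A^{-1}-A'^{-1}=-A'^{-1}EA^{-1}$, the trace in (B.4) equals

$$
-\tfrac12\operatorname{tr}\big[(A^{-1}P+PA^{-1})\,EA'^{-1}E\big].
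$$

Both factors are positive semidefinite, so the trace is nonpositive.

On the left of (B.4), add and subtract $\nabla W(T')$. Then (B.1) and (B.3) give

$$
\frac m2\int|T-T'|_i^2\,d\mu'\le\int\Big(|(\nabla W-\nabla W')(T')|_i+C|\nabla V-\nabla V'|_i\Big)|T-T'|_i\,d\mu'.
$$

Since $T'$ pushes $\mu'$ to $\nu'$, the Cauchy–Schwarz inequality proves (2.4). ∎

### B.4 Proof of Corollary 2.5

Take $\mu'=\mu_B\otimes\mu_{B^c}$ and $\nu'=\nu_B\otimes\nu_{B^c}$. These densities are regular, and $T'_i=T_i^B$.

If $d(i,v)<\rho$, then $\partial_vV'=\partial_vV$. For every $v$, we have $\int(\partial_vV')^2d\mu'\le M$, and $\int(\partial_vV)^2d\mu'\le C$ by (F4). The same statements hold for the targets. Thus (2.4) gives

$$
\|T_i-T_i^B\|_{L^2(\mu')}^2\le C\sum_{d(i,v)\ge\rho}e^{-\theta d(i,v)/2}\le Ce^{-\theta\rho/4}.
$$

Couple $X\sim\mu$ and $X'\sim\mu'$ with $X_B=X'_B$. By (2.3),

$$
\|T_i(X)-T_i(X')\|_{L^2}\le C\sum_{v\notin B}e^{-\theta d(i,v)/2}\le Ce^{-\theta\rho/4}.
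$$

The triangle inequality finishes the proof. ∎

### B.5 Influence of a distant boundary

**Lemma B.1.** *Let $p\in\mathcal P$, and let $r\ge0$ and $\rho\ge2$ be integers. Let $p^z$ be the conditional law on $B(i,r+\rho-1)$ given the values $z$ at distance $r+\rho$ from $i$. Then*

$$
\mathrm{TV}\big(p^z_{B(i,r)},p^{z'}_{B(i,r)}\big)\le Ce^{-\theta\rho/4}|z-z'|.
$$

*Proof.* Both conditional laws are regular and Markov. Their scores differ only at distance $r+\rho-1$, by a vector of norm at most $M|z-z'|$. Apply (2.4) with a common standard Gaussian source. This gives a coupling in which the coordinates at distance $r+1$ differ by at most $Ce^{-\theta\rho/4}|z-z'|$ in $L^2$.

Given those coordinates, the law on $B(i,r)$ does not depend on $z$. By (F2), it is a $C$-Lipschitz function of them in total variation. Averaging over the coupling proves the claim. ∎

## Appendix C. Proofs in Section 3

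### C.1 Proof of Lemma 3.1

The bound on $p_{N_v}(Q)$ is Chernoff's inequality. For the other bound, fix $Q$, condition on $n_Q$, and rescale $Q$ to $[0,1]^{N_v}$.

**Step 1: the local model.** For a small constant $\eta\le1$ to be chosen, let

$$
\Psi=\Big\{\sum_{K\ni v}\psi_K(x_K):\ \|\psi_K\|_{C^\beta}\le\eta,\ \int_0^1\psi_K\,dx_v=0\Big\}.
$$

Move the affine parts at the origin of all $W_K$ into the singleton terms. By (F4), the gradients of the $W_K$ and of $\log p_{N_v}$ are $O(\log n)$ on the original cube, whose side is $2(\log n)^{-2}$. For large $n$, the rescaled samples therefore have a density

$$
e^{-\psi(x)}\omega(x_{N_v\setminus v}),\qquad\psi=\psi_Q[p]\in\Psi,\qquad|\omega-1|\le\eta .
$$

If $n_Q\le C\log^2n$, take $\widehat\psi_Q=0$. Otherwise, split the samples into $\lceil\log_2n\rceil$ batches of equal size $n'$, discarding the remainder. Set $h=1/\lfloor(n'/\log n)^{1/(2\beta+k)}\rfloor$.

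**Step 2: projections control the supremum norm.** Let $\mathsf M_K$ average out the coordinates outside $K$ with respect to Lebesgue measure. These operators commute, and $\prod_{K\ni v}(I-\mathsf M_K)$ annihilates $\Psi-\Psi$. Expanding the product gives $\|f\|_\infty\le C\max_K\|\mathsf M_Kf\|_\infty$ for $f\in\Psi-\Psi$.

Let $\mathsf P_K$ be the Lebesgue orthogonal projection onto functions of $x_K$ that are piecewise polynomial on the grid of side $h$, with degree at most $\lfloor\beta\rfloor$ in each variable. Its kernel $\Phi_K$ satisfies

$$
|\Phi_K|\le Ch^{-k},\qquad\sup_x\int|\Phi_K(x,y)|\,dy\le C.
$$

Taylor's theorem gives $\|\mathsf P_Kf-\mathsf M_Kf\|_\infty\le Ch^\beta$. Hence

$$
\|f\|_\infty\le C\max_{K\ni v}\|\mathsf P_Kf\|_\infty+Ch^\beta,\qquad f\in\Psi-\Psi.\tag{C.1}
$$

**Step 3: one update.** Suppose that earlier batches have produced $\psi^0\in\Psi$, and put $f=\psi^0-\psi$. Let $\Phi_K^\circ(x,y)=\Phi_K(x,y)-\int\Phi_K(x,y)\,dy_v$. Let $Z_K(x)$ be the average of $\Phi_K^\circ(x,Y)e^{\psi^0(Y)}$ over a fresh batch.

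Both $\Phi_K^\circ$ and $f$ have mean zero in $y_v$, and $\|f\|_\infty\le C\eta$. Therefore

$$
\mathbb EZ_K(x)=\int\Phi_K^\circ(x,y)(e^{f(y)}-1)\,\omega\,dy=\mathsf P_Kf(x)+O(\eta\|f\|_\infty).
$$

Each summand has magnitude and variance at most $Ch^{-k}$. Since $Z_K-\mathbb EZ_K$ is piecewise polynomial, its supremum is controlled by its values at $Ch^{-k}\le Cn$ points. Bernstein's inequality thus gives $\max_K\|Z_K-\mathbb EZ_K\|_\infty\le Ch^\beta$ with probability at least $1-n^{-4}$.

Choose $\psi^1\in\Psi$ to minimize $\max_K\|\mathsf P_K(\psi^0-\psi^1)-Z_K\|_\infty$, up to an error $h^\beta$. Comparing with the candidate $\psi$ and applying (C.1), we get

$$
\|\psi^1-\psi\|_\infty\le C\eta\|\psi^0-\psi\|_\infty+Ch^\beta .
$$

Here $C$ does not depend on $\eta$, so we may fix $\eta$ with $C\eta\le1/2$. Starting from zero and using every batch leaves an error of at most $C/n+Ch^\beta\le e_Q$. A union bound over batches and cubes completes the proof. ∎

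### C.2 Proof of Proposition 3.2

**Step 1: local oscillation.** Let $g=\log(p/q)$. For $x\in[-R,R]^{B(i,3\rho)}$ and $v\in B_3$, choose a cube $Q_v(x)$ containing the $\ell^\infty$-ball of radius $\ell/2$ about $x_{N_v}$. Since $p,q\in\mathcal Q$, changing one coordinate at a time gives

$$
|g(x+\xi)-g(x)|\le4\sum_{v\in B_3}e_{Q_v(x)}\tag{C.2}
$$

whenever $\xi$ is supported on $B_3$ and $\|\xi\|_\infty\le\ell/2$. The left side does not depend on coordinates outside $B(i,3\rho)$.

Let $e(x)$ be the minimum of $1$ and the right side of (C.2), and put $e(x)=1$ outside the box. By Lemma 3.1, $p_{N_v}(Q)e_Q^a\lesssim1/n$ for every cube. Hence $\mathbb E_pe^a\lesssim1/n$.

By Markov's inequality, there is a value $z$ of the coordinates at distance $3\rho$ such that

$$
|z|\lesssim1,\qquad\mathbb E_{p^z}e^a\lesssim1/n.
$$

Here $p^z$ and $q^z$ denote the conditional densities on $B_3$. By (F2) and (F4), both have fourth moments $\lesssim1$. Both also put mass at most $1/n$ outside a ball $\{|x|\le R'\}$ with $R'\lesssim1$.

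**Step 2: the two conditional laws overlap.** Put $t=n^{-1/(2a)}\le\ell/2$. Where $e(x)<1$, Taylor's theorem and (C.2) give

$$
|\partial_vg(x)|\le e(x)/t+Mt,\qquad v\in B_3.
$$

The remaining set has $p^z$-probability $\lesssim1/n$, and there we use (F4) and Cauchy–Schwarz. It follows that $\mathbb E_{p^z}|\nabla_{B_3}g|^2\lesssim n^{-1/a}$. By (F2), $\mathrm{TV}(p^z,q^z)\le1/2$ for large $n$.

**Step 3: a Poincaré argument.** Define

$$
F=\frac{p^z-q^z}{p^z+q^z}=\tanh\Big(\frac12\log\frac{p^z}{q^z}\Big).
$$

By (F4), we can choose $\lambda\le\ell/2$ with $1/\lambda\lesssim1$ such that $g$ oscillates by at most $1$ on every $\ell^\infty$-ball of radius $\lambda$ centered in $\{|x|\le R'\}$. Let $o(x)=\sup_{\|\xi\|_\infty\le\lambda}|F(x+\xi)-F(x)|$. For $|x|\le R'$,

$$
o(x)\le Ce(x)(1-F(x)^2)\le Ce(x)\frac{p^z(x)}{p^z(x)+q^z(x)} .
$$

Therefore $\int o^a(p^z+q^z)\lesssim1/n$.

Convolve $F$ with a smooth product kernel supported in $[-\lambda,\lambda]^{B_3}$. The result $\bar F$ satisfies $|\bar F-F|\le o$ and $|\nabla\bar F|\lesssim o$. By (F2),

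$$
\|F-\mathbb E_{p^z}F\|_{L^a(p^z)}+\|F-\mathbb E_{q^z}F\|_{L^a(q^z)}\lesssim n^{-1/a}.
$$

The measure $\min(p^z,q^z)$ has mass at least $1/2$, so the two means differ by $\lesssim n^{-1/a}$. Their sum is $\int(p^z-q^z)=0$. We conclude that $\mathsf D_a(p^z,q^z)\lesssim1/n$.

**Step 4: marginals.** The integrand of $\mathsf D_a$ is convex, homogeneous of degree one, and Lipschitz in the pair of densities. Thus $\mathsf D_a$ decreases under marginalization and is Lipschitz in total variation. Lemma B.1, averaged over $z'$, gives

$$
\mathrm{TV}(p^z_{B_2},p_{B_2})+\mathrm{TV}(q^z_{B_2},q_{B_2})\lesssim n^{-2}.
$$

This proves $\mathsf D_a(p_{B_2},q_{B_2})\lesssim1/n$.

Hölder's inequality now gives $\mathsf D_2\lesssim n^{-2/a}=\delta^{2\beta}$. If $a\le4$, then $\mathsf D_4\le\mathsf D_a\lesssim\varepsilon^2$. If $a>4$, then $\mathsf D_4\lesssim\delta^{4\beta}\le\varepsilon^2$. ∎

### C.3 Proof of Theorem 3.3

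Given the first $n$ samples, $\mathcal S_j$ is a fixed class of VC dimension at most $1+\dim\mathcal A_j$. By Lemma 3.1 and (F3), with probability at least $1-2n^{-2}$, the event of Lemma 3.1 holds and the true $p$ satisfies (3.1). The Wasserstein error is always $\lesssim1$, so it suffices to work on this event. There,

$$
\big|\sqrt{p(U)}-\sqrt{\widehat p(U)}\big|\le2\tau_j,\qquad U\in\mathcal S_j.\tag{C.3}
$$

In this proof, $p,\widehat p,q$ denote marginals on $B_2$.

**Step 1: linearization.** Define

$$
\mathcal G=\{x\in\Omega:\ q/p\in[\tfrac12,2],\ \widehat p/p\in[\tfrac12,2]\},\qquad r=\log\frac p{\widehat p},\qquad s=\mathbf 1_{\mathcal G}\frac{p-\widehat p}q .
$$

Apply (3.2) to both $q$ and $\widehat p$. The bound on $\mathsf D_4$ and the Gaussian tails give

$$
(p+\widehat p+q)(\mathcal G^c)\lesssim\varepsilon^2.\tag{C.4}
$$

On $\mathcal G$, Taylor's theorem gives

$$
|s-r|\le C\Big(\frac{p-q}{p+q}\Big)^2+C\Big(\frac{p-\widehat p}{p+\widehat p}\Big)^2.
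$$

On $\Omega$, we have $|r|\lesssim1$ by (F4). Hence

$$
\|s-r\|_q\lesssim\varepsilon,\qquad\|r\|_q\lesssim\delta^\beta,\qquad|s|\le2.\tag{C.5}
$$

**Step 2: from sets to functions.** By (C.4), intersecting $U$ with $\mathcal G$ changes each square root in (C.3) by $\lesssim\varepsilon$. Since $p,\widehat p\le4q$ on $\mathcal G$,

$$
|\langle s,\mathbf 1_U\rangle_q|\lesssim(\tau_j+\varepsilon)\sqrt{q(U)},\qquad U\in\mathcal S_j.
$$

We also have $|\langle s,\mathbf 1_U\rangle_q|\le2q(U)$.

Let $H\in\mathcal H_j$ with $\|H\|_q=1$, so that $q(\pm H>t)\le\min(1,t^{-2})$. Integrate over these level sets, using the first bound for $t\le n$ and the second for $t>n$. This gives $|\langle s,H\rangle_q|\lesssim\tau_j+\varepsilon$. By (C.5),

$$
|\langle r,H\rangle_q|\le b_j\|H\|_q\quad(H\in\mathcal H_j),\qquad\text{where } b_j\lesssim2^{jk/2}n^{-1/2}+\varepsilon.\tag{C.6}
$$

**Step 3: a negative Sobolev bound.** Let $u=(I-\mathsf E_\Gamma)r$. We claim that every $C^1$ function $f$ satisfies

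$$
|\langle u,f\rangle_q|\lesssim\varepsilon\,(\|f\|_q+\|\nabla f\|_q).\tag{C.7}
$$

By (F4), there is $1\le\Lambda\lesssim1$ such that $\log q$ oscillates by at most $\Lambda2^{-j}$ on each dyadic cube of side $2^{-j}$ in $\Omega$. Let $j_0$ be the least integer with $\Lambda2^{-j_0}\le1/24$. Then $2^{j_0}\lesssim1$, and $j_0\le J$ for large $n$.

For $j_0\le j\le J$, let $\Pi_j$ be Lebesgue averaging over these cubes, and set $\Pi_{J+1}=I$. On each cube $q$ varies by a factor of at most two. Together with the Poincaré inequality on a cube, this gives

$$
\|\Pi_jf\|_q\le2\|f\|_q,\qquad\|f-\Pi_jf\|_q\le2^{-j}\|\nabla f\|_q.\tag{C.8}
$$

If $\Pi_jw=0$ and $\Pi_j\phi=\phi$, then

$$
|\langle w,\phi\rangle_q|=\Big|\int_\Omega w\phi\,(q-\Pi_jq)\Big|\le2\Lambda2^{-j}\|w\|_q\|\phi\|_q.\tag{C.9}
$$

A clique that is not contained in $B_2$ meets $B_2$ only in $\Gamma$. Thus $r$, and hence $u$, is a sum of clique functions and one function of $x_\Gamma$. Lebesgue averaging preserves this form, so $(I-\mathsf E_\Gamma)\Pi_ju\in\mathcal H_j$. Writing $\alpha_j=\|\Pi_ju\|_q$, we obtain from (C.6)

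$$
\langle u,\Pi_ju\rangle_q=\langle r,(I-\mathsf E_\Gamma)\Pi_ju\rangle_q\le b_j\alpha_j .
$$

Let $w_l=(\Pi_{l+1}-\Pi_l)u$ and $Z=\sum_{l=j_0}^J2^{-l}\|w_l\|_q$. We have $\Pi_lw_l=0$ and $u-\Pi_ju=\sum_{l=j}^Jw_l$. By (C.9),

$$
\alpha_j^2=\langle u,\Pi_ju\rangle_q-\sum_{l=j}^J\langle w_l,\Pi_ju\rangle_q\le(b_j+2\Lambda Z)\alpha_j .
$$

Since $\|w_l\|_q\le\alpha_l+\alpha_{l+1}$ and $\alpha_{J+1}=\|u\|_q\le\|r\|_q$,

$$
Z\le3\sum_{j=j_0}^J2^{-j}b_j+12\Lambda2^{-j_0}Z+2^{-J}\|r\|_q .
$$

The middle term is at most $Z/2$. Using $k\ge2$, (C.5) and (C.6), we get

$$
Z\lesssim\delta^{1-k/2}n^{-1/2}+\varepsilon+\delta^{\beta+1}\lesssim\varepsilon,\qquad\alpha_{j_0}\lesssim\varepsilon.
$$

Now expand $u=\Pi_{j_0}u+\sum_lw_l$, and split $f=\Pi_lf+(f-\Pi_lf)$ in the $l$th term. By (C.8) and (C.9),

$$
|\langle u,f\rangle_q|\le\alpha_{j_0}\|f\|_q+Z\,(4\Lambda\|f\|_q+\|\nabla f\|_q).
$$

This proves (C.7).

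**Step 4: Wasserstein distance.** Put $\Delta=\mathsf W_2(p_{B_1},\widehat p_{B_1})$, and let $\nabla\varphi$ be the Brenier map from $p_{B_1}$ to $\widehat p_{B_1}$. Let $f=\varphi(x_{B_1})-|x_{B_1}|^2/2$, shifted so that $\int fq=0$. Convexity of $\varphi$ gives $f(\nabla\varphi(x))-f(x)\ge|\nabla\varphi(x)-x|^2/2$. Hence

$$
\tfrac12\Delta^2\le\int f\,(\widehat p-p),\qquad\int|\nabla f|^2p=\Delta^2 .
$$

By (2.1), $|\nabla f(x)|\lesssim1+|x|$ and $|f(x)|\lesssim1+|x|^2$. Using (C.4), the Gaussian tails and the Poincaré inequality for $q$, we find

$$
\|f\|_q+\|\nabla f\|_q\lesssim\Delta+\varepsilon,\qquad\Delta^2\lesssim|\langle s,f\rangle_q|+\varepsilon^2 .
$$

Write $s=(s-r)+u+\mathsf E_\Gamma r$. By (C.5) and (C.7), the first two terms contribute $\lesssim\varepsilon(\Delta+\varepsilon)$.

The last term is a function of $x_\Gamma$ of magnitude $\lesssim1$, while $f$ is a centered function of $x_{B_1}$. By Lemma B.1, the law of $(x_{B_1},x_\Gamma)$ under $q$ is within total variation $\lesssim n^{-2}$ of the product of its marginals. Truncating coordinates to $[-R,R)$ also costs $\lesssim n^{-2}$. Therefore $|\langle\mathsf E_\Gamma r,f\rangle_q|\lesssim n^{-2}$.

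Altogether, $\Delta^2\lesssim\varepsilon(\Delta+\varepsilon)$, and so $\Delta\lesssim\varepsilon$. ∎

### C.4 Proof of Theorem 3.4

**Upper bound.** For bounded $n$, take $\widehat T=0$. For large $n$, the four marginals on $B_1$ are regular by (F1). Corollary 2.5 and Proposition 2.1 give

$$
\|\widehat T_i-T_i\|_{L^2(\mu)}\le\frac Cn+\kappa\,\mathsf W_2(\widehat\mu_{B_1},\mu_{B_1})+\sqrt\kappa\,\mathsf W_2(\widehat\nu_{B_1},\nu_{B_1}).
$$

Theorem 3.3 now yields (3.3).

**Lower bound.** Let $\mu$ be standard Gaussian and $h=1/\lceil n^{1/(2\beta+k)}\rceil$. Fix a nonzero $\chi\in C_c^\infty((0,1)^k)$. Let $K$ range over the $D'$ disjoint cliques, and let $\zeta$ range over $\{0,\dots,h^{-1}-1\}^k$. For bits $\omega_{K,\zeta}\in\{0,1\}$ and a small constant $\eta$, define

$$
g_\omega(y)=\eta h^{\beta+2}\sum_{K,\zeta}\omega_{K,\zeta}\,\chi(y_K/h-\zeta),\qquad T_\omega=(\mathrm{id}+\nabla g_\omega)^{-1}.
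$$

Then $T_\omega$ is the Brenier map from $\mu$ to its pushforward $\nu_\omega$. Up to a constant, the potential of $\nu_\omega$ is

$$
\tfrac12|y|^2+\langle y,\nabla g_\omega\rangle+\tfrac12|\nabla g_\omega|^2-\log\det(I+\nabla^2g_\omega).
$$

The perturbation is a sum over the disjoint cliques. Its derivatives of order $j\le\lfloor\beta\rfloor+1$ on each clique are $O(\eta h^{\beta-j})$. Hence $\nu_\omega\in\mathcal P$ for small $\eta$.

Flipping one bit changes one clique marginal by $O(\eta h^\beta)$ on a single cube of volume $h^k$. The Kullback–Leibler divergence between the corresponding sample laws is thus at most $C\eta^2nh^{2\beta+k}\le1/2$.

The $K$-block of $T_\omega$ depends only on $x_K$ and maps each small cube onto itself. On that cube it depends only on the corresponding bit. The two possible restrictions have squared $L^2(\mu)$ distance at least $ch^{2\beta+2+k}$.

Assouad's lemma, applied to the $D'h^{-k}$ bits, bounds the worst-case risk summed over the $kD'$ clique coordinates from below by $cD'h^{2\beta+2}$. This proves the bound on the total error. Dividing by $kD'$ proves the bound for the worst coordinate. ∎
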